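# Spurious Blocks And Brokers In The LASSO Estimator Of A Spatial Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the LASSO estimator of a spatial weight matrix does when a legislature has no blocks, and its members simply vote according to their positions on a left-right line. For an arbitrary table of votes observed with independent errors, we show that a member with enough close colleagues is linked only to near copies, positively, and to near opposites, negatively. Zero-block consistency can therefore hold for blocks that are large and strongly correlated. On the line, with $N$ members and a comparable number $T$ of bills, we find the sharp threshold for the estimate to split into exactly two blocks. A vanishing ideological gap is enough. When there is no gap, we describe every entry of the estimate through an explicit differential equation. The share of cross-party links is then $N^{-1/2+o(1)}$ whether or not the chamber is polarized, and these links are held by centrists and by extremists.

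*Key words and phrases.* Spatial weight matrix; LASSO penalization; zero-block consistency; roll call voting; sharp threshold; scaling limit.

## 1 Introduction

When a spatial weight matrix is unknown, it can be estimated by a penalized regression of each unit on all the others. Lam and Souza (2016) study this estimator in the absence of covariates. They call it zero-block consistent if the weights between different blocks are estimated as zero with probability tending to 1. Their theory concerns blocks of size $o(T^{1/3})$ that are uncorrelated with each other, or nearly so. In US Senate votes they find that fewer than 4% of the estimated links cross party lines. They call the senators at the origin of such links brokers, and read the scarcity of both as a lack of collaboration between the parties.

Their list of brokers for 2012 is curious. Five of the eight names, Brown, Collins, Manchin, McCaskill and Murkowski, belong to well-known moderates. The other three, DeMint, Lee and Paul, are usually placed at the far right of the chamber. Moreover, the two parties are neither small nor uncorrelated. We are led to ask what the estimator does under the classical model of roll calls, in which members sit on a line and each bill cuts the line at a random point. How much separation does it take to produce blocks, and who are the brokers when there is none?

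Earlier theory does not cover this situation. Meinshausen and Bühlmann (2006) treat Gaussian data with independent components, or with a sparse precision matrix and a stability condition. Merk and Otto (2020) estimate spatial weights using the geometry of a known lattice. The same regressions underlie the sparse subspace clustering of Elhamifar and Vidal (2013). For that method, Soltanolkotabi et al. (2014) and Wang and Xu (2016) give sufficient conditions for the absence of links between groups lying near separated low-dimensional subspaces. In our model a party spans a dimension of order $T$, and the separation tends to zero. The exact LASSO asymptotics of Bayati and Montanari (2012) and Celentano et al. (2023) require Gaussian designs with bounded condition number, whereas our design is binary and has a condition number of order $N$.

On the applied side, Banerjee et al. (2008) drew a partisan graph of the Senate by a related method, and Candellone et al. (2024) observed spurious communities in simulated unpolarized votes. Closest in spirit is Diaconis et al. (2008), who used the same cut-point model to explain the horseshoes that multidimensional scaling finds in the US House. We know of no corresponding analysis of the LASSO.

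We give three answers. First, the estimator is local: under mild conditions it links a member only to those who almost always vote the same way, or almost always the opposite way. Second, on the line it returns two blocks as soon as two gaps, one between the parties and one beyond the ends of the chamber, exceed an explicit threshold. The threshold has order $\gamma^{-1}(\log N/T)^{1/2}$, where $\gamma$ is the penalty, and its constant is sharp. Third, without gaps the estimate is a band matrix wrapped around a circle, and we compute its profile. The circle closes because the far left and the far right predict each other with a negative sign, and this turns extremists into brokers.

Section 2 describes the model. Section 3 contains the locality theorem and the threshold, and section 4 treats chambers without a gap. We return to the Senate in section 5 and conclude in section 6. The proofs are collected in section 7.

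## 2 The Voting Model and the LASSO Estimator

There are $N$ members and $T$ bills. Member $i$ has a sincere vote $f_{ti}\in\{-1,1\}$ on bill $t$, and we observe

$$y_{ti}=f_{ti}\,\xi_{ti},\tag{2.1}$$

where $\xi_{ti}=-1$ with probability $q$ and $\xi_{ti}=1$ otherwise. Put $\alpha=1-2q$ and $\sigma^2=1-\alpha^2$. Let $Y_i$ and $F_i$ be the vectors in $\mathbb R^T$ of observed and sincere votes of member $i$, and let $e_i=Y_i-\alpha F_i$. On $\mathbb R^T$ we use $\langle a,b\rangle=T^{-1}\sum_t a_tb_t$ and the associated norm $\|\cdot\|$.

The estimator $\widetilde{\mathbf W}=(\widetilde w_{ij})$ of Lam and Souza (2016) has zero diagonal, and its $i$-th row solves

$$\min_w\ \frac12\Big\|Y_i-\sum_{j\ne i}w_jY_j\Big\|^2+\gamma\sum_{j\neq i}|w_j|\quad\text{subject to}\quad\sum_{j\ne i}w_j<1,\tag{2.2}$$

with $\gamma=\gamma_T$. Our results hold for every solution. A *link* is an ordered pair $(i,j)$ with $\widetilde w_{ij}\neq0$. Member $i$ is a *broker* if there is such a pair with $j$ in the other party.

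In the cut-point model the members have ideal points $0\le x_1<\dots<x_N<1$, and

$$f_{ti}=\pi_t\,\mathrm{sign}(x_i-c_t).\tag{2.3}$$

Here $c_t$ is the cut point of bill $t$, and $\pi_t=\pm1$ records which side votes yes. Together with (2.1), this is the probabilistic Guttman scale of Proctor (1970). No inner product depends on the $\pi_t$, so we set them equal to 1. If $c_t$ is uniform on $[0,1]$, then

$$E(y_{ti}y_{tj})=\alpha^2(1-2|x_i-x_j|),\qquad i\neq j.\tag{2.4}$$

The dependence varies continuously along the line and has no block structure.

## 3 Zero-Block Consistency for Correlated Blocks

### 3.1 Main assumptions and notations

(i) The $\xi_{ti}$ are independent of each other and of the sincere votes, and $q\in(0,1/2)$ is a constant.

(ii) The sincere votes follow (2.3), with $c_1,\dots,c_T$ independent and uniform on $[0,1]$.

(iii) $N/T\to d\in(0,\infty)$.

(iv) $1/\log T\le\gamma\le\bar\gamma$ for a constant $\bar\gamma<\alpha^2$.

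(v) The parties are $I_1=\{1,\dots,N_1\}$ and $I_2=\{N_1+1,\dots,N\}$. For a constant $L$, each has at least $N/L$ members, and $1/(LN)\le x_{i+1}-x_i\le L/N$ for all $i\neq N_1$.

Uniformity in (ii) is only a choice of scale, since any continuous distribution of cut points can be transformed to it. The distance between two members is then the expected share of bills that separate them. Assumption (iv) allows fixed penalties as well as the choice $0.5/\sqrt{\log(T\vee N)}$ recommended by Lam and Souza (2016). By (2.4), a fixed penalty above $\alpha^2$ would eventually give $\widetilde{\mathbf W}=\mathbf 0$.

Let
$$H^{\pm}_{ij}=\tfrac12(1\mp\langle F_i,F_j\rangle),\qquad H_{ij}=\min(H_{ij}^+,H_{ij}^-).$$
Thus $H^+_{ij}$ is the share of bills on which $i$ and $j$ sincerely disagree, and $H^-_{ij}$ is the share on which they agree. With $\lambda_T=\{6\log(T\vee N)/T\}^{1/2}$, define the event

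$$\mathcal A=\Big\{\max_{j\neq l}\big|\langle Y_j,Y_l\rangle-\alpha^2\langle F_j,F_l\rangle\big|\le\lambda_T\Big\}.$$

For the cut-point model we need the circular distance $\Delta_{ij}=\min(|x_i-x_j|,\,1-|x_i-x_j|)$. We also need the sign $\varsigma_{ij}$, which is $1$ if $|x_i-x_j|\le1/2$ and $-1$ otherwise. The two gaps are

$$g^+=x_{N_1+1}-x_{N_1},\qquad g^-=1-x_N+x_1 .$$

They are the probabilities that the sincere vote on a bill follows party lines, and that it is unanimous. Finally, put

$$\tau^2=\sigma^2+\frac{\gamma^2}{\alpha^2},\qquad s=\frac{\sigma\tau}{\sqrt T},\qquad \ell=\sqrt{\frac{\log N}{T}},\qquad z_{ij}=\varsigma_{ij}\Big\langle e_i+\frac\gamma\alpha F_i,\;e_j\Big\rangle.\tag{3.1}$$

For $i\ne j$, the variable $z_{ij}/s$ has mean 0 and variance 1, and is asymptotically normal.

### 3.2 Main results

Our first result places no distributional assumption on the sincere votes.

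**Theorem 1.** *Under assumption (i), $P(\mathcal A)\geq1-1/(T\vee N)$. Let $0<\gamma\le1$ and $\lambda_T\le\delta\le\gamma^2/50$. Suppose that member $i$ has at least $1/\delta$ colleagues $j$ with $H_{ij}\le\delta$. Then on $\mathcal A$ we have $\sum_j|\widetilde w_{ij}|\le1-\gamma/2$, and*

$$\widetilde w_{ij}>0\ \Rightarrow\ H_{ij}^+\le\frac{10\delta}{\gamma},\qquad\quad \widetilde w_{ij}<0\ \Rightarrow\ H_{ij}^-\le\frac{10\delta}{\gamma}.$$

The next statement follows at once.

**Corollary 2.** *Suppose that the conditions of Theorem 1 hold for every member. Divide the members into groups of any sizes such that $H_{ij}>10\delta/\gamma$ whenever $i$ and $j$ are in different groups. Then on $\mathcal A$ all weights between different groups are estimated as zero, and $\|\widetilde{\mathbf W}\|_\infty<1$.*

**Remark 1.** The condition on close colleagues is mild in any fixed dimension. Suppose the ideal points lie in a bounded subset of $\mathbb R^k$, and $H_{ij}\le L|x_i-x_j|+\delta/2$. Covering the set by $O(\delta^{-k})$ cells of diameter $\delta/(2L)$ shows that the condition fails for at most $O(\delta^{-k-1})$ members, however large $N$ is.

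On the line we can determine exactly how much separation is needed. Define

$$g_T=\frac{\sigma\chi}{2\gamma}\sqrt{\frac{\log N}{T}},\qquad \chi=\begin{cases}\sqrt2\,\tau,&\gamma\le\alpha\sigma,\\ \sigma+\gamma/\alpha,&\gamma>\alpha\sigma.\end{cases}\tag{3.2}$$

**Theorem 3.** *Assume (i) to (v), and fix $\epsilon\in(0,1)$. The following statements hold with probability tending to 1.*

*(a) All links within a party are positive and, with directions ignored, they connect that party.*

*(b) There is no positive cross-party link if $g^+\geq(1+\epsilon)g_T$, and there is at least one if $g^+\le(1-\epsilon)g_T$.*

*(c) There is no negative cross-party link if $g^-\geq(1+\epsilon)g_T$, and there is at least one if $g^-\le(1-\epsilon)g_T$.*

So the estimate has exactly two blocks, the two parties, when $\min(g^+,g^-)$ is above the threshold, and a single block when it is below. The threshold does not depend on how the members are spread within the parties. It also shows that the order $\lambda_T/\gamma$ in Theorem 1 cannot be improved. For $\gamma=0.5/\sqrt{\log(T\vee N)}$ we have $g_T\sim\sqrt2\,\sigma^2T^{-1/2}\log N$. Thus about $\sqrt{2T}\,\sigma^2\log N$ party-line bills out of $T$, and as many consensual ones, remove every link between the parties.

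As an illustration, place all the ideal points in $[0,0.01]$ and take $g^+=2g_T$. Any two members then agree sincerely on a bill with probability at least 99%. The estimate nevertheless consists of two completely separate blocks.

**Remark 2.** The change of formula at $\gamma=\alpha\sigma$ has a simple cause. Part of $z_{ij}$ depends only on how few errors member $j$ happened to make. Near the gap, this part is maximized over about $\sqrt N$ members, while the rest is maximized over about $N$ pairs. The same two-level structure appears in the generalized random energy model of Derrida (1985).

## 4 Chambers Without a Gap

We now let the party line be a mere label on a smooth distribution of ideal points. The following is a special case of (v).

(v)′ The point $x_i$ is the $(i-1/2)/N$ quantile of a fixed positive Lipschitz density $\nu$ on $[0,1]$ with $\nu(0)=\nu(1)$. The parties are divided at a fixed $x^*\in(0,1)$.

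Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$, and let $\Phi_k(y)=E(y+Z)_+^k$. For $x\in[0,1]$ put $\kappa_x=\alpha^2\tau^2\nu(x)N/T$. Define a decreasing function $p_x$ on $[0,\infty)$ by

$$p_x'=-2\sqrt{\gamma^2+\kappa_x\Phi_2(p_x)},\qquad \kappa_x\Phi_2(p_x(0))=\alpha^4-\gamma^2.\tag{4.1}$$

The equation is separable, and the inverse of $p_x$ is

$$v_x(y)=\int_y^{p_x(0)}\frac{du}{2\sqrt{\gamma^2+\kappa_x\Phi_2(u)}}.\tag{4.2}$$

**Theorem 4.** *Assume (i) to (iv) and (v)′. With probability tending to 1, for all $i\neq j$ simultaneously,*

$$\widetilde w_{ij}=\varsigma_{ij}\,\frac{s}{\sigma^2}\Big(p_{x_i}\big(\Delta_{ij}/s\big)+\frac{z_{ij}}{s}+\rho_{ij}\Big)_+,\qquad|\rho_{ij}|\le T^{-1/9}.$$

In particular, a link at circular distance $sv$ from member $i$ is present with probability $\Phi(p_{x_i}(v))+o(1)$. The profile and the sampling noise are of the same order because $N$ and $T$ are comparable.

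We can now evaluate the two measures of collaboration used by Lam and Souza (2016). Let

$$Q_k(x)=\int_0^\infty v^k\,\Phi(p_x(v))\,dv,\qquad r_T=\frac{\sigma\tau}{2\gamma}\sqrt{\frac{\log N}{T}}.$$

**Theorem 5.** *Assume (i) to (iv) and (v)′.*

*(a) The total number of links is $(2+o_P(1))\,N^2s\int_0^1\nu(x)^2Q_0(x)\,dx$.*

*(b) The numbers of positive and of negative cross-party links are $(2+o_P(1))\,N^2s^2\nu(x)^2Q_1(x)$, with $x=x^*$ and $x=0$ respectively. If $\gamma\to0$, this equals*
$$(1+o_P(1))\,\frac{\sigma^2}{\alpha^2}\,\nu(x)\,N\log\frac1\gamma .$$

*(c) With $o_P(Nr_T)$ exceptions, the brokers having a positive cross-party link are the members with $|x_i-x^*|\le r_T$, and those having a negative one are the members with $\min(x_i,1-x_i)\le r_T$.*

The share of links that cross party lines is therefore

$$(1+o_P(1))\,\frac{\sigma\tau}{\sqrt T}\cdot\frac{\nu(x^*)^2Q_1(x^*)+\nu(0)^2Q_1(0)}{\int_0^1\nu^2Q_0}.\tag{4.3}$$

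This has exact order $N^{-1/2}$ for fixed $\gamma$, and is $N^{-1/2+o(1)}$ throughout (iv). It tends to zero even if $\nu$ has a single mode located exactly on the party line. Among the brokers, centrists and extremists appear in the ratio $\nu(x^*):\nu(0)$. In a uniform chamber, half of the brokers are extremists.

## 5 Implications for US Senate Bill Voting

Our results do not suggest that the Senate is unpolarized. They show that a small share of cross-party links, or a small proportion of brokers, does not establish polarization by itself. Both tend to zero in a chamber with no partisan structure, so they have to be compared with a benchmark such as (4.3).

They also offer an explanation for DeMint, Lee and Paul. A member of the far right is almost the negative of a member of the far left, and (2.2) uses a regressor and its negative equally readily. This differs from the circular voting model of Yu and Rodríguez (2021), in which the two extremes vote together. The explanations can be told apart, since ours predicts that the cross-party weights of these three senators are negative while those of the five moderates are positive.

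We have not tested this prediction. The signs are not reported in the version of Lam and Souza (2016) that we quote. Their list also contains nobody from the far left, whereas Theorem 5 produces brokers at both ends. Our theory is asymptotic, and their Senate estimates use a cross-validated penalty, which need not satisfy (iv).

## 6 Conclusion

On noisy voting data with many like-minded members, the LASSO estimator of a spatial weight matrix is a signed graph of near neighbors. Its blocks mark gaps between voting records and need not reflect independence. For the cut-point model we obtained the smallest gap that produces blocks, the form of the whole matrix when there is no gap, and the number and location of the brokers.

We assumed a common error rate that does not depend on the distance from the cut point. Probit errors, as in Clinton et al. (2004), are not covered, and neither are penalties of order $T^{-1/2}$.

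## 7 Appendix

**Proof of Theorem 1.** Given the sincere votes, $\langle Y_j,Y_l\rangle$ for $j\neq l$ is an average of independent signs, with mean $\alpha^2\langle F_j,F_l\rangle$. Hoeffding's inequality gives $P(\mathcal A^c)\le N^2e^{-T\lambda_T^2/2}\le1/(T\vee N)$.

Let $w$ be any minimizer of the objective in (2.2) without the constraint. We prove the conclusions for $w$. They imply that $w$ is feasible, so the constrained and unconstrained problems have the same solutions. With $R=Y_i-\sum_lw_lY_l$, the KKT conditions are

$$|\langle R,Y_j\rangle|\le\gamma\ \text{ for } j\neq i,\qquad\langle R,Y_j\rangle=\gamma\varsigma_j\ \text{ if }w_j\ne0,\tag{7.1}$$

where $\varsigma_j=\mathrm{sign}(w_j)$. We may assume $w\neq0$. Put $M=\sum_l|w_l|$, $\eta=(1+M)\delta$ and $\bar R=F_i-\sum_lw_lF_l$. Since $\|Y_j\|^2=\alpha^2+\sigma^2$, on $\mathcal A$ we have
$$\big|\langle R,Y_j\rangle-\alpha^2\langle\bar R,F_j\rangle+\sigma^2w_j\big|\le\eta .$$
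Hence

$$\alpha^2\langle\bar R,\varsigma_jF_j\rangle\geq\gamma-\eta\quad\text{whenever }w_j\neq0.\tag{7.2}$$

Some close colleague $j$ has $|w_j|\le M\delta$, and so $\alpha^2|\langle\bar R,F_j\rangle|\le\gamma+2\eta$. The vector $F_i$ differs from $F_j$ or from $-F_j$ in at most $\delta T$ places, and the entries of $\bar R$ are bounded by $1+M$. Therefore

$$\alpha^2\langle\bar R,F_i\rangle\le\gamma+4\eta.\tag{7.3}$$

Combining (7.2) and (7.3) with the definition of $\bar R$,

$$\alpha^2\|\bar R\|^2\le\gamma+4\eta-M(\gamma-\eta).\tag{7.4}$$

Comparing the objective at $w$ and at $0$ gives $M\le1/(2\gamma)$, so $\eta\le0.03\gamma$. Then (7.4) gives $M\le2$, so $\eta\le0.06\gamma^2$. By (7.2), $\alpha^2\|\bar R\|\geq\gamma-\eta$, and thus the left side of (7.4) is at least $(\gamma-\eta)^2\geq5\eta$. It follows that $M\le1$ and $\eta\le2\delta$.

For $w_j\neq0$ let $V_j=F_i-\varsigma_jF_j$, and let $U=\sum_j|w_j|V_j$, so that $\bar R=(1-M)F_i+U$. The $t$-th entry of each $V_j$ is either $0$ or $2f_{ti}$. Hence $\langle U,V_j\rangle\geq0$ and $\langle F_i,V_j\rangle=2H_{ij}^{\varsigma_j}$. Subtracting (7.2) from (7.3) gives

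$$2\alpha^2(1-M)H^{\varsigma_j}_{ij}+\alpha^2\langle U,V_j\rangle\le10\delta,\tag{7.5}$$

and both terms on the left are non-negative. Multiplying by $|w_j|$ and summing, we get $\alpha^2\|U\|^2\le10\delta$. Consequently
$$\alpha^2(1-M)\geq\alpha^2\|\bar R\|-\alpha^2\|U\|\geq\gamma-2\delta-\sqrt{10\delta}\geq\gamma/2 .$$
This proves the bound on $M$, and (7.5) now gives $H_{ij}^{\varsigma_j}\le10\delta/\gamma$. □

**Preliminaries for the cut-point model.** From now on we assume (i) to (v). The letters $c,C$ denote positive constants. We write $X\prec a$, or $X=O_\prec(a)$, if for some $C$ the bound $|X|\le a\log^CT$ holds simultaneously for all indices involved, with probability tending to 1.

We use the inequalities of Hoeffding and Bernstein, including the matrix version in Tropp (2012). We also use two classical facts about an average $\bar X$ of $T$ independent, centered, uniformly bounded terms.

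(F1) If $\mathrm{var}(\bar X)=v^2/T$ with $v\geq c$, then $P(\bar X\geq xv\ell)=N^{-x^2/2+o(1)}$, uniformly for $x$ in compact subsets of $(0,\infty)$. This follows from Kolmogorov's exponential bounds; see Stout (1974, Theorem 5.2.2).

(F2) Suppose the terms lie in $\mathbb R$ or $\mathbb R^2$, and the eigenvalues of $T\,\mathrm{var}(\bar X)$ are at least $c$. Then the probability that $\bar X$ lies in a convex set is within $O(T^{-1/2})$ of the corresponding Gaussian probability; see Bentkus (2005).

Take $\delta=T^{-1/2}\log T$. By Hoeffding's inequality, $H^+_{ij}=|x_i-x_j|+o(\delta)$ for all pairs, with probability tending to 1. The $\lceil1/\delta\rceil$ nearest party colleagues of any member lie within distance $o(\delta)$. So Theorem 1 applies to every row, and with probability tending to 1,

$$\varsigma_{ij}\widetilde w_{ij}\geq0,\qquad\sum_j|\widetilde w_{ij}|\le1,\qquad\widetilde w_{ij}=0\ \text{ if }\ \Delta_{ij}>h:=11\,T^{-1/2}\log^2T.\tag{7.6}$$

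Fix $i$, and let $S=\{j\neq i:\Delta_{ij}\le h\}$, so that $\sqrt T\le|S|\prec\sqrt T$. For $j\in S$ let $u_j\in[-h,h]$ equal $x_j-x_i$ modulo 1. Put

$$m=1-\gamma/\alpha^2\geq c,\qquad\Gamma(u,u')=4\min(|u|,|u'|)\,1\{uu'>0\},\qquad\Gamma_{jl}=\Gamma(u_j,u_l).$$

We call a non-random vector $(\psi_j)_{j\in S}$ a *profile* if, for some non-random $\theta_0\prec T^{-1/2}$ and with $\mu_j=\sigma^{-2}s\,\Phi_1(\psi_j/s)$,

$$\psi_j=\theta_0-2\gamma|u_j|-\alpha^2(\Gamma\mu)_j+O_\prec(T^{-3/4}),\qquad\sum_{j\in S}\mu_j=m+O_\prec(T^{-1/4}).\tag{7.7}$$

These bounds, like all those below, are understood to be uniform in $i$.

**Lemma 6.** *For any profile and all $j\in S$,*
$$\sigma^2\varsigma_{ij}\widetilde w_{ij}=\big(\psi_j+z_{ij}+O_\prec(T^{-5/8})\big)_+ .$$

**Proof of Lemma 6.** In this proof only, we multiply $Y_j$, $F_j$ and $e_j$ by $\varsigma_{ij}$, and write $w_j=\varsigma_{ij}\widetilde w_{ij}\geq0$ and $M=\sum_jw_j\le1$. With $R^*=e_i+(\gamma/\alpha)F_i$, we then have $z_j:=z_{ij}=\langle R^*,e_j\rangle$.

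*Step 1: the KKT conditions.* The $t$-th entry of $V_j=F_i-F_j$ is $2f_{ti}$ if $c_t$ falls on the short arc between $x_i$ and $x_j$, and is $0$ otherwise. So $E\langle F_i,V_j\rangle=2|u_j|$ and $E\langle V_j,V_l\rangle=\Gamma_{jl}$. In particular, $\Gamma$ is positive semidefinite. Each arc has probability at most $h$, so Bernstein's inequality gives, for $j,l\in S$ and $k\in S\cup\{i\}$,

$$\langle F_i,V_j\rangle-2|u_j|,\quad\langle V_j,V_l\rangle-\Gamma_{jl},\quad\langle V_j,e_k\rangle\ \prec\ T^{-3/4}.\tag{7.8}$$

Let $\mathcal E_{jl}=\langle e_j,e_l\rangle-\sigma^21\{j=l\}$ for $j,l\in S$. The scalar and matrix Bernstein inequalities give

$$z_j,\ \ \langle F_i,e_k\rangle,\ \ \mathcal E_{jl},\ \ \|R^*\|^2-\tau^2\ \prec\ T^{-1/2},\qquad\|\mathcal E\|_{\rm op}\prec\sqrt{|S|/T}\prec T^{-1/4}.\tag{7.9}$$

We have $Y_j=\alpha F_i+(e_j-\alpha V_j)$, and the residual is
$$R=R^*+\alpha(m-M)F_i-\sum_lw_l(e_l-\alpha V_l).$$
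Put $\theta=\alpha\langle R,F_i\rangle-\gamma$ and $a_j=\langle R,Y_j\rangle-\gamma+\sigma^2w_j$. By (7.1), $\sigma^2w_j=(a_j)_+$. Expanding with (7.8) and (7.9),

$$\theta=\alpha^2(m-M)+O_\prec(T^{-1/2}),\tag{7.10}$$

$$a_j=\theta+z_j-2\gamma|u_j|-\alpha^2(\Gamma w)_j-(\mathcal Ew)_j+O_\prec\big(T^{-3/4}+|m-M|T^{-1/2}\big).\tag{7.11}$$

In particular, $a_j=\theta+O_\prec(T^{-1/2})$. Some $j$ has $w_j\le1/|S|$, so $\theta\le O_\prec(T^{-1/2})$. By (7.10) this excludes $M=0$. Hence some $a_j$ is positive, and $\theta\geq-O_\prec(T^{-1/2})$. We conclude that $\theta$, $m-M$ and all the $w_j$ are $O_\prec(T^{-1/2})$. The remainder in (7.11) is thus $O_\prec(T^{-3/4})$.

*Step 2: a decoupled approximation.* Let $w_j^0=\sigma^{-2}(\psi_j+z_j)_+$, which is $O_\prec(T^{-1/2})$. Given the cut points and $e_i$, the $z_j$ are independent, have variance $\sigma^2\|R^*\|^2/T$, and are sub-Gaussian on the scale $T^{-1/2}$. Integrating (F2) over $|z|\le s\log T$ and using (7.9), we find that the conditional mean of $w_j^0$ is $\mu_j+O_\prec(T^{-1})$. Concentration of independent sub-Gaussian variables, with $|\Gamma_{jl}|\le4h$, then gives

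$$\sum_j(w_j^0-\mu_j)\prec T^{-1/4},\qquad\big(\Gamma(w^0-\mu)\big)_j\prec T^{-3/4}.\tag{7.12}$$

The vector $\sum_{l\neq j}w_l^0e_l$ does not involve the errors of member $j$. Its squared norm is at most $(\sigma^2+\|\mathcal E\|_{\rm op})\sum_l(w_l^0)^2\prec T^{-1/2}$. By Hoeffding's inequality, its inner product with $e_j$ is $O_\prec(T^{-3/4})$. Since also $\mathcal E_{jj}w_j^0\prec T^{-1}$,

$$(\mathcal Ew^0)_j\prec T^{-3/4}.\tag{7.13}$$

*Step 3: comparison.* Let $\omega=w-w^0$ and $\zeta_j=a_j-\psi_j-z_j$. By (7.7) and (7.11) to (7.13), we have $\sum_j\omega_j\prec T^{-1/4}$ and

$$\zeta_j=\theta-\theta_0-\alpha^2(\Gamma\omega)_j-(\mathcal E\omega)_j+O_\prec(T^{-3/4}).\tag{7.14}$$

The inequality $(x_+-y_+)^2\le(x_+-y_+)(x-y)$ gives $\sigma^2\omega_j^2\le\omega_j\zeta_j$. We sum over $j$, using that $\Gamma$ is positive semidefinite, that $\theta-\theta_0\prec T^{-1/2}$ and that $\sum_j|\omega_j|\le3$. This yields
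$$(\sigma^2-\|\mathcal E\|_{\rm op})\sum_j\omega_j^2\prec T^{-3/4}.$$
By the Cauchy-Schwarz inequality, $\sum_j|\omega_j|\prec T^{-1/8}$. The entries of $\Gamma$ and $\mathcal E$ are $O_\prec(T^{-1/2})$, so (7.14) becomes $\zeta_j=\theta-\theta_0+O_\prec(T^{-5/8})$.

It remains to bound a single $\zeta_j$. We have $\sum_j\min(w_j,w_j^0)\geq M-\sum_j|\omega_j|\geq m/2$, and every term is $O_\prec(T^{-1/2})$. So $w_j$ and $w_j^0$ are both positive for at least $\sqrt T/\log^CT$ indices. For these indices $\zeta_j=\sigma^2\omega_j$, and hence one of them has $\zeta_j\prec T^{-5/8}$. The same bound follows for $\theta-\theta_0$, and then for every $\zeta_j$. □

**Lemma 7.** *Let $K=(\log N)^{1/4}$. With probability tending to 1, for all $i\ne j$ with $\Delta_{ij}\le h$,*

$$z_{ij}\geq(2+o(1))\gamma\Delta_{ij}+2Ks\quad\Rightarrow\quad\widetilde w_{ij}\neq0\quad\Rightarrow\quad z_{ij}\geq2\gamma\Delta_{ij}-2Ks,$$

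*where the $o(1)$ term is non-random and does not depend on $i,j$.*

**Proof of Lemma 7.** For $\mu$ in the simplex $\{\mu\geq0,\ \sum_{j\in S}\mu_j=m\}$, let
$$\psi(u)=\theta_0-2\gamma|u|-\alpha^2\sum_l\Gamma(u,u_l)\mu_l .$$
Here $\theta_0$ is the unique number for which the values $\sigma^{-2}s\,\Phi_1(\psi(u_j)/s)$ add up to $m$. These values define a continuous map of the simplex into itself. At a fixed point, which exists by Brouwer's theorem, both equations in (7.7) hold exactly with $\psi_j=\psi(u_j)$.

As $u$ moves away from $0$ on either side, $\psi$ decreases at the rate

$$2\gamma+4\alpha^2\sum_{l:\ u_l\text{ beyond }u}\mu_l,\tag{7.15}$$

which lies in $[2\gamma,6]$. At least $\sqrt T$ indices have $|u_j|\le Cs$. Since $\Phi_1(y)\geq y$, we get $\sqrt T(\theta_0-6Cs)\le1$, so $\theta_0\le C's$.

For any $k$, at most $CNs/\gamma$ indices have $\psi_j/s\in(-k-1,-k]$. The indices with $\psi_j\le-Ks$ therefore carry a total mass of at most
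$$\frac{CNs^2}{\gamma}\sum_{k\geq0}\Phi_1(-K-k)\le\frac C\gamma e^{-K^2/2}=o(\gamma),$$
by (iv). As the whole mass is $m\geq c$, we must have $\theta_0>-Ks$. So $(\psi_j)$ is a profile. Moreover, the rate (7.15) is $(2+o(1))\gamma$ wherever $\psi\le-Ks$. Hence
$$-Ks-(2+o(1))\gamma|u|\le\psi(u)\le C's-2\gamma|u|,$$
and Lemma 6 completes the proof. □

**Proof of Theorem 3.** Each party occupies an interval of length at least $c$. By (7.6), links within a party are therefore positive. A positive cross-party link spans the gap $g^+$, and a negative one spans the gap $g^-$. So (b) and (c) have the same proof, and we write $g$ for the gap concerned. Note that $Ks=o(\ell)$ and $g_T=o(h)$.

Define
$$A_j=\frac{\langle F_j,e_j\rangle}{\sigma\ell},\qquad B_{ij}=\frac{\varsigma_{ij}\langle e_i,e_j\rangle}{\sigma^2\ell}.$$
These are uncorrelated, each has variance $1/\log N$, and $A_j$ depends only on $\xi_{1j},\dots,\xi_{Tj}$. By (7.8), for $\Delta_{ij}\le h$,

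$$z_{ij}=\sigma\ell\Big(\frac\gamma\alpha A_j+\sigma B_{ij}\Big)+O_\prec(T^{-3/4}).\tag{7.16}$$

*Above the threshold.* Let $g\geq(1+\epsilon)g_T$. By Lemma 7, a link across the gap requires $z_{ij}\geq(1+\epsilon/2)\sigma\chi\ell$. By (7.6) there are at most $N^{1+o(1)}$ candidate pairs, and they involve at most $N^{1/2+o(1)}$ members. Fix $\epsilon'>0$. By (F1) and the union bound, with probability tending to 1 all candidates satisfy
$$z_{ij}\le(\sqrt2+\epsilon')\sigma\tau\ell,\qquad A_j\le1+\epsilon',\qquad A_j+B_{ij}\le2+\epsilon'.$$
For small $\epsilon'$, the first bound excludes a link when $\gamma\le\alpha\sigma$. When $\gamma>\alpha\sigma$, the other two do so through (7.16), since
$$\frac\gamma\alpha A_j+\sigma B_{ij}=\Big(\frac\gamma\alpha-\sigma\Big)A_j+\sigma(A_j+B_{ij})\le\frac\gamma\alpha+\sigma+\epsilon'.$$

*Below the threshold.* Let $g\le(1-\epsilon)g_T$. Let $I$ and $J$ consist of the $\lceil\sqrt N\rceil$ members nearest to the gap on its two sides. Then $\Delta_{ij}\le g+O(s)$ on $I\times J$. By Lemma 7 and (7.16), it is enough to find a pair with $\gamma A_j/\alpha+\sigma B_{ij}\geq(1-\epsilon/2)\chi$.

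The number $\chi$ is the maximum of $a\gamma/\alpha+b\sigma$ subject to $0\le a\le1$ and $a^2+b^2\le2$, and the maximizer has $b\geq1$. Passing to a subsequence, we may assume that $\gamma$ converges. We can then fix $a\in(0,1)$ and $b\geq1$ with $a^2+b^2<2$, such that $a\gamma/\alpha+b\sigma\geq(1-\epsilon/2)\chi$ for large $T$. Choose $\beta$ with
$$(b^2-1)/2<\beta<(1-a^2)/2 .$$
The $A_j$ are independent, and $P(A_j\geq a)=N^{-a^2/2+o(1)}$. So with probability tending to 1 there is a set $J'\subset J$ of size $\lceil N^\beta\rceil$ on which $A_j\geq a$.

Condition on the cut points and on the errors of $J$. We may assume that $\langle e_j,e_l\rangle=\sigma^21\{j=l\}+o(1)$ on $J$. For $i\in I$ and distinct $j,l\in J'$, (F1) gives
$$P(B_{ij}\geq b)=N^{-b^2/2+o(1)},\qquad P(B_{ij}+B_{il}\geq2b)=N^{-b^2+o(1)}.$$
Since $\beta<b^2/2$, Bonferroni's inequality gives $P(\max_{j\in J'}B_{ij}\geq b)\geq N^{\beta-b^2/2+o(1)}$. These events are conditionally independent over $i\in I$, and $1/2+\beta-b^2/2>0$. Hence one of them occurs with probability tending to 1.

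*Connectedness.* Let $i$ and $i+1$ belong to the same party, and let $J$ be the $\lceil\sqrt N\rceil$ other members of that party nearest to them. By Lemma 7, both are linked to $j\in J$ if $z_{ij}$ and $z_{i+1,j}$ exceed $3Ks$.

Given the cut points, $e_i$ and $e_{i+1}$, the pairs $(z_{ij},z_{i+1,j})/s$ are independent over $j$. With probability tending to 1, uniformly in $i$, their conditional variances are $1+o(1)$ and their covariance is $\gamma^2/(\alpha\tau)^2+o(1)$, which is at most $\alpha^2+o(1)$. By (F2), each $j$ succeeds with probability at least $e^{-CK^2}-CT^{-1/2}=N^{-o(1)}$. All of them fail with probability at most $\exp(-N^{1/2-o(1)})$, and a union bound over $i$ proves (a). □

**Proof of Theorem 4.** Fix $i$, and write $p=p_{x_i}$ and $\kappa=\kappa_{x_i}$. The numbers $\kappa$ and $\alpha^4-\gamma^2$ are bounded away from $0$ and $\infty$, so $p(0)$ is bounded. From (4.1) and $\Phi_2'=2\Phi_1$,

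$$p''=4\kappa\Phi_1(p),\qquad p'(0)=-2\alpha^2,\qquad p'(\infty)=-2\gamma,\qquad -2\le p'\le-2\gamma.\tag{7.17}$$

Let $\psi(u)=s\,p(|u|/s)$ and $\mu(u)=\sigma^{-2}s\,\Phi_1(\psi(u)/s)$. By the definitions of $s$ and $\kappa$, the first equation in (7.17) says that $\psi''=4\alpha^2N\nu(x_i)\mu$ away from $0$. Integrating,

$$N\nu(x_i)\int_{\mathbb R}\mu=m,\qquad\alpha^2N\nu(x_i)\int_{\mathbb R}\Gamma(u,u')\mu(u')\,du'=\psi(0)-2\gamma|u|-\psi(u).\tag{7.18}$$

For $v\geq h/s$ we have $p(v)\le-c\log T$, and $p$ keeps decreasing at rate at least $2\gamma$. So the range $|u'|>h$ contributes less than any power of $1/T$ to these integrals.

Extend $\nu$ periodically. The number of ideal points on any arc is within $O(1)$ of $N$ times the integral of $\nu$ over it. Hence, if a function $\varphi$ on $[-h,h]$ has supremum norm and total variation at most $V$,

$$\sum_{j\in S}\varphi(u_j)=N\nu(x_i)\int_{-h}^h\varphi+O\big(V(1+Nh^2)\big),\tag{7.19}$$

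and $Nh^2\prec1$. We apply this to $\mu$, with $V\prec T^{-1/2}$, and to $\Gamma(u,\cdot)\mu$, with $V\prec T^{-1}$. Then (7.18) shows that $\psi_j=\psi(u_j)$ is a profile, with $\theta_0=s\,p(0)$.

Lemma 6 gives the claim for $\Delta_{ij}\le h$. For $\Delta_{ij}>h$ both sides vanish with $\rho_{ij}=0$, by (7.6) and because $\max_{i\neq j}|z_{ij}|/s=O_P(\sqrt{\log T})$. □

**Proof of Theorem 5.** By (7.17), $c\le Q_k(x)\le C\gamma^{-k-1}$ for $k=0,1$. Moving $x$ to $x'$ changes $p_x(0)$ by $O(|x-x'|)$, and changes the integrand of (4.2) by a factor $1+O(|x-x'|)$. Since $|p_x'|\le2$,

$$|p_x(v)-p_{x'}(v)|\le C|x-x'|(1+v),\tag{7.20}$$

where the distance between $x$ and $x'$ may be taken on the circle.

Fix $i$, and let $J$ be either $S$ or the set of members of $S$ in the other party. By Theorem 4, the number of links from $i$ to $J$ lies between the two sums
$$\sum_{j\in J}1\big\{p_{x_i}(\Delta_{ij}/s)+z_{ij}/s>\pm T^{-1/9}\big\}.$$
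Given the cut points and $e_i$, the indicators are independent. By (F2), (7.9) and Hoeffding's inequality, both sums equal

$$\sum_{j\in J}\Phi\big(p_{x_i}(\Delta_{ij}/s)\big)+O_\prec(T^{1/2-1/9}).\tag{7.21}$$

*Part (a).* For $J=S$, (7.19) turns (7.21) into $2N\nu(x_i)sQ_0(x_i)+O_\prec(T^{1/2-1/9})$. The main term is at least $c\sqrt T$. Summing over $i$ and using (7.20) proves (a).

*Part (b).* Let $x\in\{x^*,0\}$, and let $D_i$ be the circular distance from $x_i$ to $x$. Only the $O_\prec(\sqrt T)$ rows with $D_i\le h$ can have links across $x$. By (7.19) to (7.21), such a row has
$$N\nu(x)s\int_{D_i/s}^\infty\Phi(p_x(v))\,dv+O_\prec(T^{1/2-1/9})$$
of them. Summing over the rows on both sides of $x$ gives $2N^2s^2\nu(x)^2Q_1(x)+O_\prec(T^{1-1/9})$. The main term is at least $cT$, which proves the first formula.

Now let $\gamma\to0$, and drop the subscript $x$. By Fubini's theorem,
$$Q_1=\frac12\int_{-\infty}^{p(0)}v(y)^2\phi(y)\,dy .$$
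As $y\to-\infty$ we have $\Phi_2(y)\sim2\phi(y)/|y|^3$, and therefore
$$\int_y^{p(0)}\frac{du}{2\sqrt{\kappa\Phi_2(u)}}\sim\frac1{|y|\sqrt{\kappa\Phi_2(y)}}.$$
Define $y_*$ by $\kappa\Phi_2(y_*)=\gamma^2$, so that $y_*^2\sim4\log(1/\gamma)$. By (4.2),
$$v(y)^2\phi(y)\le(1+o(1))\frac{|y|}{2\kappa}\qquad\text{as } y\to-\infty .$$
This is an asymptotic equality for $y\geq y_*+1$, where $\gamma^2=o(\Phi_2(y))$. For $y\le y_*$ we have $v(y)\le C/(\gamma|y_*|)+(y_*-y)/(2\gamma)$, so this range contributes at most $C\gamma^{-2}\phi(y_*)/|y_*|^3=O(1)$. Hence
$$Q_1\sim \frac{y_*^2}{8\kappa}\sim\frac{\log(1/\gamma)}{2\kappa}.$$
Substituting the values of $s$ and $\kappa$ gives the second formula.

*Part (c).* Fix $\epsilon\in(0,1)$. Suppose first that $(1+\epsilon)r_T\le D_i\le h$. By Lemma 7, a link from $i$ across $x$ requires $z_{ij}\geq(1+\epsilon/2)\sigma\tau\ell$ for one of at most $N^{1/2+o(1)}$ members $j$. By (F1), this has probability at most $N^{-c}$, where $c$ depends on $\epsilon$. There are $O_\prec(\sqrt T)$ such rows, and $Nr_T\geq c\sqrt T$. So only $o_P(Nr_T)$ of them have a link across $x$.

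Suppose next that $D_i\le(1-\epsilon)r_T$. By Lemma 7, row $i$ has a link across $x$ as soon as $z_{ij}\geq(1-\epsilon/2)\sigma\tau\ell$ for one of the $\lceil\sqrt N\rceil$ nearest members on the other side. Given the cut points and $e_i$, these events are independent. By (7.9) and (F1), each has conditional probability $N^{-(1-\epsilon/2)^2/2+o(1)}$. So one of them occurs with probability tending to 1, uniformly in $i$, and only $o_P(Nr_T)$ of these rows lack a link across $x$.

The remaining rows with $D_i\le h$ number $O(\epsilon Nr_T)$, and $\epsilon$ is arbitrary. □
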